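\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[authoryear,round]{natbib}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Exponential Price Mechanism Is Asymptotically Optimal When Each Payment Depends on a Fixed, Bounded Set of Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller faces $I$ risk-neutral buyers with a common value $v$. She knows the prior, which is nondegenerate and has finite support, and maximizes the revenue guaranteed over all information structures and equilibria. Suppose that each buyer's payment may depend on his own bid and on the bids of at most $d$ rivals named in advance, while the allocation rule is unrestricted. For every fixed $d$, the best guarantee falls short of $\E v$ by $(\E[v\log(v/\E v)]+o(1))/\log I$. The all-pay exponential price mechanism of Du (2018), with new constants, attains this bound. A shortfall that is polynomially small in $I$ requires polynomially many named rivals. In contrast, if payments may be negative and may depend on one bid drawn at random after bidding, the shortfall can be made $O(1/\sqrt I)$.
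\end{abstract}

\section{Introduction}

This paper asks how many rival bids a buyer's payment must respond to if a common value is to be extracted robustly. The seller knows the distribution of the value $v$, but not what the $I$ buyers know about it or about each other. She judges a mechanism by its revenue guarantee, the lowest expected revenue over all information structures and equilibria. We call the gap between the expected value $\bar v$ and the guarantee the \emph{loss}.

\citet{Du} showed that the loss can be made to vanish as $I$ grows. In his \emph{exponential price mechanism}, buyer $i$ demands a share $z_i\in[0,1]$. Each slice of the good is divided equally among the buyers whose demands reach it, and buyer $i$ pays
\[
X\,(e^{z_i/A}-1)
\]
whatever the others do. Du's proof bounds the loss by $O(1/\log I)$. \citet{BBM16} found an optimal mechanism for two buyers and two values. \citet{BD21} solved the problem for any number of buyers and showed that the optimal loss is of order $1/\sqrt I$. Their proportional auction differs from Du's mechanism in its allocation rule, and it also ties every payment to the sum of all bids.

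These results leave open whether the logarithmic rate comes from Du's functional forms or from the all-pay format. The distinction matters in a contest, where effort is sunk and the designer controls only the allocation. More generally, it matters whenever a buyer's bill must be computed from a small part of the bid profile.

We show that the format is responsible, and that a little dependence on other bids does not help. Call a mechanism \emph{$d$-local} if each buyer's payment is a function of his own message and the messages of at most $d$ rivals named in advance. The allocation may depend on all messages. For a nondegenerate prior with finite support and any fixed $d$, the smallest loss of a $d$-local mechanism is
\[
\frac{\Ent(v)+o(1)}{\log I},\qquad\text{where}\quad \Ent(v)=\E\Big[v\log\frac{v}{\bar v}\Big].
\]
The constant does not depend on $d$. It is attained with $d=0$ by the exponential price mechanism, once $A$ and $X$ are retuned using only $\bar v$ and $I$. The impossibility half holds in a strong form. Given the named rivals, one information structure holds down the revenue in every equilibrium of every mechanism that uses them.

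Naming the rivals in advance is essential. If the seller draws one bid at random after the bidding and uses it to set a unit price, which may be negative, she can keep the loss below $\sigma/\sqrt I+\bar v/I$, where $\sigma$ is the standard deviation of $v$. One concealed comparison thus recovers the rate of Brooks and Du. With named rivals, any polynomial rate requires $d$ to grow polynomially in $I$.

Our guarantees are proved with the virtual revenue of \citet{Du}. The upper bounds on revenue use local downward incentive constraints, as in \citet{Myerson}, against a geometric signal distribution. This device is taken from \citet{BBM16} and \citet{BD21,BD24}. With unrestricted payments, their worst-case signals are independent, which rules out the side bets of \citet{CM}. Our worst-case signals are correlated through the value, but each one is \emph{exactly} independent of the few signals that its owner can be made to bet on. Constructing such signals on an arbitrary network is the main step. Guarantees of particular auction formats are computed by \citet{BBM17} and, for coarse equilibria, by \citet{Zhang}. We know of no earlier lower bound on the loss of general all-pay mechanisms beyond the order $1/\sqrt I$ that applies to all mechanisms.

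\section{Model}

\subsubsection*{Information}

There is one good and there are $I\ge2$ buyers. Their common value has prior $p$ with finite support $V\subset[0,1]$, mean $\bar v$ and variance $\sigma^2>0$. Logarithms are natural and $0\log0=0$. An \emph{information structure} consists of finite signal sets and a distribution $\pi(v,s)$ of the value and the signal profile $s=(s_1,\dots,s_I)$, with marginal $p$ on $V$. Buyer $i$ observes $s_i$.

\subsubsection*{Mechanism}

A mechanism has finite message sets, allocations $q_i(m)\ge0$ with $\sum_iq_i(m)\le1$, and payments $P_i(m)\in\mathbb R$. Buyer $i$'s utility is $U_i(v,m)=vq_i(m)-P_i(m)$. Each buyer has an opt-out message, which gives him no allocation and no payment. If the seller randomizes, $q_i$ and $P_i$ are expectations.

\begin{definition}
A \emph{network} $N$ assigns to each buyer $i$ a set $N(i)$ of other buyers. A mechanism is \emph{$N$-local} if each $P_i(m)$ depends only on $m_i$ and $m_{N(i)}$. It is \emph{$d$-local} if it is $N$-local for a network with $|N(i)|\le d$ for all $i$.
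\end{definition}

The $0$-local mechanisms are the all-pay mechanisms. We impose no symmetry or monotonicity, and one buyer's message may enter everyone's payment. A payment that is due only upon winning will usually depend on all messages, so such formats are not covered.

\subsubsection*{Equilibrium}

A mechanism and an information structure define a finite game. By an equilibrium we mean a Bayes Nash equilibrium of this game, possibly in mixed strategies. A mechanism \emph{guarantees} $R$ if expected revenue is at least $R$ in every equilibrium under every information structure.

\subsubsection*{Designer's problem}

We study the smallest loss of a $d$-local mechanism,
\[
L_d(I)=\bar v-\sup\{R:\text{ some $d$-local mechanism guarantees }R\}.
\]

\section{Main Results}

The finite exponential price mechanism has messages $\{0,1,\dots,k\}$. Message $0$ receives nothing. Raising $m_i$ by one raises $q_i$ by $1/(kj)$, where $j$ is the rank of $m_i$ from the top; under a tie, $1/j$ is averaged over the tied ranks. This allocation is feasible \citep{Du}. The payment is
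\[
P_i(m)=X\big((1+1/a)^{m_i}-1\big),\qquad a=Ak .
\]
We use the constants
\begin{equation}\label{eq.tuning}
A=\frac1{\log(I/\log I)},\qquad X=\frac{A\bar v}{I}.
\end{equation}

\begin{theorem}\label{thm.local}
For every fixed $d\ge0$,
\[
\lim_{I\to\infty}L_d(I)\log I=\Ent(v).
\]
More precisely:
\begin{enumerate}[(a)]
\item For every $I\ge2$ and $\epsilon>0$, if $k$ is large enough, the exponential price mechanism with constants \eqref{eq.tuning} guarantees
\[
\bar v-\frac{\Ent(v)+\bar v/\log I}{\log(I/\log I)}-\epsilon .
\]
\item For every $\epsilon>0$ there is $\bar I=\bar I(p,d,\epsilon)$ with the following property. For all $I\ge\bar I$ and every network $N$ with $|N(i)|\le d$ for all $i$, there is an information structure under which every equilibrium of every $N$-local mechanism has revenue at most
\[
\bar v-\frac{\Ent(v)-\epsilon}{\log I}.
\]
\end{enumerate}
\end{theorem}

In words, the leading term of the loss cannot be improved by any other allocation rule, by richer messages, or by letting each payment respond to a bounded number of named rivals. One mechanism attains this term for all priors with a given mean.

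The second result concerns the \emph{sampled price mechanism}. Messages lie in $\{0,\Delta,\dots,k\Delta\}$, and the allocation is proportional, as in \citet{BD21}: $q_i(m)=m_i/\sum_jm_j$, with $q_i=0$ if all messages are zero. After the messages are submitted, the seller draws a buyer $J$ uniformly at random and charges each buyer $i$
\begin{equation}\label{eq.sampled}
\frac{m_i}{I}\Big[\mu+c\Big(m_J-1+\frac1I\Big)\Big],\qquad\text{where}\quad \mu=\Big(1-\frac1I\Big)\bar v,\quad c=\frac{\sigma\sqrt I}2 .
\end{equation}
This charge may be negative.

\begin{theorem}\label{thm.sampled}
For every $I\ge2$, if $\Delta$ is small enough and $k\Delta\ge I+I^2/c$, the sampled price mechanism guarantees
\[
\bar v-\frac{\sigma}{\sqrt I}-\frac{\bar v}{I}.
\]
\end{theorem}

For each value of $J$, the rule \eqref{eq.sampled} is $1$-local. So a lottery over $1$-local mechanisms, with its outcome concealed from the buyers, has loss $O(1/\sqrt I)$, while every $1$-local mechanism has loss at least of order $1/\log I$.

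\section{Bounding the Revenue}

We use one lower bound and one upper bound on equilibrium revenue. The lower bound is Du's. Order each message set, and write $m_i^+$ for the message just above $m_i$. For $a>0$, the \emph{virtual revenue} is
\[
\Rev(v,m)=\sum_iP_i(m)+a\sum_{i:\ m_i\text{ not the top message}}\big[U_i(v,m_i^+,m_{-i})-U_i(v,m)\big].
\]

\begin{lemma}[\citealp{Du}]\label{lem.du}
The mechanism guarantees $\sum_vp(v)\min_m\Rev(v,m)$.
\end{lemma}

\begin{proof}
In equilibrium no buyer gains by moving each of his non-top messages up one step. So the second sum has nonpositive expectation, and revenue is at least $\E\Rev(v,m)$.
\end{proof}

\subsection{An Upper Bound}

Fix $\beta\in(0,1)$ and an integer $K\ge1$. On $[K]=\{0,\dots,K\}$ define the distribution
\[
\gamma(x)=(1-\beta)\beta^x\quad(x<K),\qquad \gamma(K)=\beta^K,
\]
and put $g=\beta/(1-\beta)$. For each $v\in V$, let $r_v$ be a positive probability density with respect to $\gamma$, and let
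\[
\rho_v(s)=\prod_ir_v(s_i)\gamma(s_i).
\]
For $G\subseteq[K]^I$, let $G^\circ$ be the set of $s\in G$ such that $s_i<K$ and $s+e_i\in G$ for all $i$, where $e_i$ is the $i$th unit vector.

\begin{lemma}\label{lem.rent}
Let $\pi$ be an information structure with signals in $[K]$. Suppose that:
\begin{enumerate}[(i)]
\item each $s_i$ has distribution $\gamma$ and is independent of $s_{N(i)}$;
\item for some $Z\ge1$, $\pi(v,s)\ge p(v)\rho_v(s)/Z$ for all $v$ and all $s\in G$;
\item $r_v(x+1)\ge(1+\delta_v)r_v(x)$ for all $x<K$, where $g\delta_v\le1$.
\end{enumerate}
Then revenue in every equilibrium of every $N$-local mechanism is at most
\begin{equation}\label{eq.rent}
\bar v-g\sum_vp(v)\,v\,\delta_v+(1+g)\Big[Z-1+\sum_vp(v)\big(1-\rho_v(G^\circ)\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\E_\gamma$ denote expectation over independent draws from $\gamma$, and put
\[
\psi(s)=\frac{\sum_vv\,\pi(v,s)}{\prod_i\gamma(s_i)} .
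\]
Fix an equilibrium. Let $Q_i(s)$ be buyer $i$'s expected allocation at $s$, and let $u_i(x)$ be his interim utility with signal $x$. By (i) and locality, his expected payment from playing the strategy of type $x$ does not depend on his true type. Since type $x+1$ can imitate type $x$,
\[
u_i(x+1)-u_i(x)\ge\E_\gamma\big[Q_i(x,s_{-i})\big(\psi(x+1,s_{-i})-\psi(x,s_{-i})\big)\big].
\]
Opting out gives $u_i(0)\ge0$. Multiply the display by $\Pr(s_i>x)=g\gamma(x)$ and sum over $x<K$ to bound buyer $i$'s ex ante utility from below. Revenue is the surplus $\E_\gamma[\psi\sum_iQ_i]$ minus the buyers' utilities, so it is at most
\[
\E_\gamma\sum_iQ_i(s)\,\Phi_i\psi(s),\qquad
\Phi_i\psi(s):=\psi(s)-g\one_{\{s_i<K\}}\big(\psi(s+e_i)-\psi(s)\big).
\]
By (ii), $\psi$ is the sum of the functions $\psi_v(s)=Z^{-1}vp(v)\one_G(s)\prod_ir_v(s_i)$ and a nonnegative remainder. The operator $\Phi_i$ is linear, and $\Phi_i\phi\le(1+g)\phi$ for every $\phi\ge0$. On $G^\circ$, (iii) gives the better bound $\Phi_i\psi_v\le(1-g\delta_v)\psi_v$. All these bounds are nonnegative and $\sum_iQ_i\le1$. Using $v\le1$, we conclude that revenue is at most
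\[
\sum_vp(v)\,v\,(1-g\delta_v)\frac{\rho_v(G^\circ)}Z+(1+g)\Big[1-\sum_vp(v)\frac{\rho_v(G^\circ)}Z\Big],
\]
which is at most \eqref{eq.rent}.
\end{proof}

A network may contain cycles. The next lemma lets us obtain condition (i) by drawing the signals one at a time.

\begin{lemma}\label{lem.order}
Suppose that $|N(i)|\le d$ for all $i$, and let $D=d(d+1)$. After relabeling the buyers, there are \emph{parent sets} $B(j)\subseteq\{1,\dots,j-1\}$ with $|B(j)|\le D$ and the following property. If each $s_j$ is independent of $s_{B(j)}$, then each $s_i$ is independent of $s_{N(i)}$.
\end{lemma}

\begin{proof}
By averaging, every nonempty set of buyers has a member who belongs to $N(i)$ for at most $d$ members $i$ of the set. Place such a buyer last, remove him, and repeat. In the resulting order, each $j$ belongs to $N(i)$ for at most $d$ buyers $i<j$. Write $N[i]=N(i)\cup\{i\}$ and define
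\[
B(j)=\{j'<j:\ j,j'\in N[i]\text{ for some }i\le j\}.
\]
At most $d+1$ buyers $i\le j$ have $j\in N[i]$, and each contributes at most $d$ elements.

Fix $i$. If $j\in N[i]$ and $j\ge i$, then all earlier members of $N[i]$ are parents of $j$, so $s_j$ is independent of their signals. Hence the distribution of $s_{N[i]}$ is the product of the joint distribution of the members before $i$ and the marginal distributions of the remaining members. One of these marginals is that of $s_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.local}}

\emph{Part (a).} Suppose that $n$ buyers send the top message. The others occupy ranks $n+1,\dots,I$, and for each of them $P_i(m)-a[P_i(m_i+1,m_{-i})-P_i(m)]=-X$. As in \citet{Du}, this gives
\[
\Rev(v,m)=Av\sum_{j=n+1}^I\frac1j+X\big(n(1+1/a)^k-I\big).
\]
Let $\lambda=\log I$ and $u=(n+1)/\lambda$. As $k\to\infty$, $(1+1/a)^k\to e^{1/A}=I/\lambda$, so the second term tends to $A\bar v(u-1-1/\lambda)$. The harmonic sum is at least $\log(I/(n+1))=1/A-\log u$. The limit of $\Rev(v,m)$ is therefore at least
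\[
v-A\Big[v\log u-\bar vu+\bar v+\frac{\bar v}\lambda\Big]
\ \ge\ v-A\Big[v\log\frac v{\bar v}-v+\bar v+\frac{\bar v}\lambda\Big],
\]
where we maximized the bracket over $u>0$. There are finitely many pairs $(v,n)$, so the convergence is uniform. Take expectations and apply Lemma \ref{lem.du}.

\medskip
\noindent\emph{Part (b).} Fix $\beta\in(0,1)$ and define
\[
y_v=1-\beta+\beta\,\frac v{\bar v},\qquad \alpha=-\sum_vp(v)\log y_v,\qquad \ell=K^{1/4}.
\]
The numbers $y_v$ are positive and have mean one, so $\alpha\ge0$ by Jensen's inequality. Let
\begin{equation}\label{eq.r}
r_v(x)=c_v\exp\Big(\frac{x\log y_v+\alpha\min(x,\ell)}K\Big),
\end{equation}
where $c_v$ makes $r_v$ a density with respect to $\gamma$. These densities are bounded uniformly in $K$. They satisfy condition (iii) of Lemma \ref{lem.rent} with $\delta_v=(\log y_v)/K$ once $K$ is large. Take parent sets from Lemma \ref{lem.order}, and let
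\[
G=\Big\{s:\ s_j+\sum_{i\in B(j)}s_i\le\beta K\ \text{ for all }j\Big\}.
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem.construct}
If $K$ is large enough, there is an information structure $\pi$ such that each $s_j$ has distribution $\gamma$ and is independent of $s_{B(j)}$, and
\[
\pi(v,s)\ge p(v)\rho_v(s)/Z\quad\text{for all $v$ and all $s\in G$},\qquad 1\le Z\le1+O(K^{-5/4}).
\]
The threshold for $K$ and the implied constant depend only on $p$, $\beta$ and $D$.
\end{lemma}

Now choose
\[
K=\Big\lceil\frac{\log I}{\beta^2\log(1/\beta)}\Big\rceil,\qquad\text{so that}\quad\beta^{\beta K}\le I^{-1/\beta}.
\]
If $s\notin G^\circ$, one of the $I$ sums that define $G$ exceeds $\beta K-1$. Each sum has at most $D+1$ terms, the $r_v$ are bounded, and $\gamma(x)\le\beta^x$. Hence
\[
1-\rho_v(G^\circ)\le O(I)\sum_{n>\beta K-1}(n+1)^D\beta^n=O\big(K^DI^{1-1/\beta}\big)=o(1/K).
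\]
By Lemmas \ref{lem.rent}--\ref{lem.construct}, revenue in every equilibrium of every $N$-local mechanism is at most
\[
\bar v-\frac1{\log I}\Big[\frac{\beta^3\log(1/\beta)}{1-\beta}\sum_vp(v)\,v\log y_v+o(1)\Big],
\]
where the $o(1)$ term is uniform over networks. As $\beta\to1$, the fraction in the bracket tends to one and the sum tends to $\Ent(v)$. Choosing first $\beta$ and then $\bar I$ proves (b).

Every finite game has an equilibrium, and the exponential price mechanism is $d$-local for all $d$. So (a) and (b) together give the limit of $L_d(I)\log I$. \qed

\subsubsection{Intuition on Theorem \ref{thm.local}}

With all-pay rules, incentive constraints treat the signals as if they were independent, however correlated they are. Suppose that, given $v$, the signals are independent and exponential with rate $1-\delta_v$, and that each unconditional distribution is to be exponential with rate one. The buyers then keep a rent of about $\E[v\delta_v]$. Nature would like $\delta_v$ to be large when $v$ is large, but the tilt must be sustained up to the largest of the $I$ signals, which is about $\log I$. At that point the likelihood ratio is about $y_v=I^{\delta_v}$, and these ratios cannot average more than one. Maximizing $\E[v\log y_v]/\log I$ subject to $\E y_v\le1$ gives $y_v=v/\bar v$ and the entropy.

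When $d>0$, the seller can also offer bets on a few named signals. There are only $I$ such groups of signals, so the largest group total is still about $\log I$, and the likelihood ratios on a group have the same range as before. Lemma \ref{lem.construct} cancels the remaining correlation within groups by adding states of total probability $o(1/\log I)$. This is why $d$ does not affect the constant.

\subsection{Proof of Theorem \ref{thm.sampled}}

Let $S=\sum_jm_j$ and $u=S/I$. The expected payment is
\[
P_i(m)=\frac{m_i}I(\mu'+cu),\qquad \mu'=\mu-c+\frac cI\ge-c .
\]
Apply Lemma \ref{lem.du} with $a=1/\Delta$. The formulas for $q_i$ and $P_i$ make sense above the top message. For $S>0$, raising $m_i$ by $\Delta$ changes them at the rates
\[
\frac{S-m_i}{S(S+\Delta)}\qquad\text{and}\qquad\frac1I\Big[\mu'+\frac{c(S+m_i+\Delta)}I\Big],
\]
respectively. The second formula also holds for $S=0$.

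If $m_i=k\Delta\ge I+I^2/c$, the first rate is at most one and the second is at least one. Including the top messages in the second sum of $\Rev$ therefore does not increase it. Summed over all buyers, the allocation rates equal $(I-1)/(S+\Delta)$ if $S>0$, and they exceed this amount if $S=0$. With $v'=(1-1/I)v$, we obtain
\begin{align*}
\Rev(v,m)&\ge\frac{v'}{u+\Delta/I}+(\mu'+cu)u-\Big[\mu'+cu+\frac{cu}I+\frac{c\Delta}I\Big]\\
&=\frac{v'}{u+\Delta/I}+\mu(u-1)+c(u-1)^2-\frac cI-\frac{c\Delta}I .
\end{align*}
Use $1/x\ge2-x$ in the first term and then minimize over $u$:
\[
\Rev(v,m)\ge v'-\frac{(v'-\mu)^2}{4c}-\frac cI-\frac{(1+c)\Delta}I .
\]
The mean of $v'$ is $\mu=\bar v-\bar v/I$, and its variance is strictly less than $\sigma^2$. Also $\sigma^2/(4c)+c/I=\sigma/\sqrt I$. Taking expectations proves the theorem for all small $\Delta$. \qed

\section{Generalization}

Theorem \ref{thm.local} holds $d$ fixed. We now let it vary with $I$, at the cost of the sharp constant.

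\begin{proposition}\label{prop.growing}
There are $c_0>0$ and $\bar I$, depending only on $p$, such that for all $I\ge\bar I$ and $1\le d\le I-1$,
\[
\frac{c_0}{d^4\log^2I}\le L_d(I)\le\frac\sigma{\sqrt{d+1}}+\frac{\bar v}{d+1}.
\]
\end{proposition}

Thus the loss is at most a negative power of $I$ if and only if $d$ is at least a positive power of $I$.

\begin{proof}
For the upper bound, run the sampled price mechanism among $d+1$ buyers and exclude the rest. Its expected payments are $d$-local.

For the lower bound, take parent sets from Lemma \ref{lem.order}. Let $\beta=1/2$, so that $g=1$, and put
\[
K=\lceil6\log_2I\rceil,\qquad\tau=\frac{\sigma^2}{36KD^2},\qquad\eta=8\tau^2D^2 .
\]
Let $\varphi(x)=(x-\sum_{x'}x'\gamma(x'))/K\in[-1,1]$ and $r_v(x)=1+\tau(v-\bar v)\varphi(x)$.

Nature selects a hidden state with probability proportional to its weight. In state $v\in V$, of weight $p(v)$, the value is $v$ and the signals have distribution $\rho_v$. In one further state, of weight $\eta$, the value is an independent draw from $p$, and the signals are drawn in order. There $s_j$ has density $f(x\mid z)$ with respect to $\gamma$ when $s_{B(j)}=z$, where $f$ may depend on $j$. Let $W(z)$ be $\eta$ times the density of $s_{B(j)}$ at $z$ in this state, and define $f$ by
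\[
W(z)\big(f(x\mid z)-1\big)=-\sum_vp(v)\big(r_v(x)-1\big)\prod_{i\in B(j)}r_v(z_i).
\]
This equation says that $s_j$ has distribution $\gamma$ and is independent of $s_{B(j)}$. It also implies that $f$ integrates to one.

We check by induction that $|f-1|\le1/(2D)$. If this holds for the earlier buyers, successive conditioning gives $W(z)\ge\eta(1-1/(2D))^D\ge\eta/2$. Since $v-\bar v$ has mean zero, the right side is at most $\tau((1+\tau)^D-1)\le2\tau^2D$ in absolute value. So $|f-1|\le4\tau^2D/\eta=1/(2D)$, as required.

Apply Lemma \ref{lem.rent} with $G=[K]^I$, $Z=1+\eta$ and $\delta_v=(\tau(v-\bar v)-2\tau^2)/K$. Condition (iii) holds because $|1/r_v-1|\le2\tau$. Also $1-\rho_v(G^\circ)\le2I\,2^{-K}\le2I^{-5}$. Revenue is therefore at most
\[
\bar v-\frac{\tau\sigma^2}K+18\tau^2D^2+4I^{-5}=\bar v-\frac{\sigma^4}{72K^2D^2}+4I^{-5}.
\]
The bounds $D\le2d^2$ and $D\le I^2$ complete the proof.
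\end{proof}

\section{Conclusion}

When each payment depends on a bounded number of named bids, the exponential price mechanism minimizes the leading term of the loss, and that term is $\Ent(v)/\log I$. A polynomial rate requires polynomially many named bids, although one concealed random bid is enough. We do not claim that the exponential price mechanism is exactly optimal among local mechanisms for any finite $I\ge2$. The two bounds in Proposition \ref{prop.growing} do not match, and the exact order of $L_d(I)$ for growing $d$ remains open.

\appendix
\bigskip
\noindent{\LARGE\bf Appendix}

\section{Proof of Lemma \ref{lem.construct}}

All constants below depend only on $p$, $\beta$ and $D$, and $K$ is assumed large. A quantity is \emph{negligible} if it is $O(K^{-C})$ for every $C$. Put
\[
\eta=K^{-5/4},\qquad\kappa=K^2,\qquad\zeta=K^{-1/5}.
\]
A signal $x$ is \emph{low} if $x\le\ell$ and \emph{high} otherwise. The $\gamma$-probability of a high signal is at most $\beta^\ell$, which is negligible.

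\subsubsection*{Step 1: the correlation to be cancelled}

For a list $z$ of at most $D+1$ signals, define
\[
t(z)=\frac1K\sum_i(z_i-\ell)^+,\qquad M(z)=\sum_vp(v)\prod_ir_v(z_i).
\]
Only the high entries affect $t(z)$. Call $z$ \emph{admissible} if $t(z)\le\beta$. Let
\[
F(t)=\sum_vp(v)\,y_v^t,\qquad b(z)=1+\eta-F(t(z)).
\]
The function $F$ is strictly convex with $F(0)=F(1)=1$. So on $[0,\beta]$, $1-F(t)$ lies between two positive constant multiples of $t$. For admissible lists, it follows that $b(z)$ lies between two positive constant multiples of $\eta+t(z)$. In particular,
\begin{equation}\label{eq.b}
\eta\le b(z)\le2,\qquad\text{and}\qquad b(z)=O\big(b(z,x)\big)\ \text{ if $(z,x)$ is admissible}.
\end{equation}

Let $\theta_v=\log y_v+\alpha$, so that $\sum_vp(v)\theta_v=0$. By \eqref{eq.r},
\[
r_v(x)=c_v\,y_v^{t(x)}\exp\big(\theta_v\min(x,\ell)/K\big).
\]
Let $\xi$ be the $\gamma$-mean of $\min(x,\ell)$. Since high signals have negligible probability, $c_v=1-\theta_v\xi/K+O(\ell^2/K^2)$. Hence
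\[
\prod_ir_v(z_i)=y_v^{t(z)}\Big[1+\frac{\theta_v}K\sum_i\big(\min(z_i,\ell)-\xi\big)+O(K^{-3/2})\Big].
\]
Moreover $\sum_vp(v)\theta_vy_v^t=O(t)$, because this sum vanishes at $t=0$. For admissible $z$ we obtain
\begin{equation}\label{eq.M}
M(z)=F(t(z))+O\big(K^{-3/4}t(z)+K^{-3/2}\big)=F(t(z))+O\big(K^{-1/4}b(z)\big).
\end{equation}

\subsubsection*{Step 2: the construction}

There is a \emph{regular} state for each $v\in V$, with weight $w_v=p(v)$. There are also \emph{auxiliary} states $(0),(1),\dots,(D+1)$, with weights
\[
w_{(0)}=\eta,\qquad w_{(n)}=4^n\kappa^{-n}\quad(n\ge1).
\]
The total weight is $Z=1+O(\eta)$, and Nature selects state $\omega$ with probability $w_\omega/Z$. In regular state $v$ the value is $v$. In an auxiliary state the value is drawn from $p$ independently of the signals. The value therefore has distribution $p$.

Signals are drawn in order. Given the state $\omega$ and all earlier signals, $s_j$ has density $f_\omega(x\mid z)$ with respect to $\gamma$, where $z=s_{B(j)}$. We suppress the dependence of $f_\omega$ on $j$. For a set $T$ of buyers and $z\in[K]^T$, let
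\[
W_\omega(z)=w_\omega\,\frac{\Pr(s_T=z\mid\omega)}{\prod_{i\in T}\gamma(z_i)} .
\]
The signal $s_j$ has distribution $\gamma$ and is independent of $s_{B(j)}$ if
\begin{equation}\label{eq.balance}
\sum_\omega W_\omega(z)\big(f_\omega(x\mid z)-1\big)=0\qquad\text{for all }z\in[K]^{B(j)},\ x\in[K].
\end{equation}

If $z$ is not admissible, set $f_\omega(\cdot\mid z)=1$ in every state, so that \eqref{eq.balance} holds. If $z$ is admissible and has $h$ high entries, use the following rules.
\begin{enumerate}[(R1)]
\item In regular state $v$, for high $x$, $f_v(x\mid z)$ equals $r_v(x)$ if $(z,x)$ is admissible and zero otherwise. For low $x$ it equals $r_v(x)$ plus the nonnegative constant that makes it integrate to one.
\item For $n<h$, $f_{(n)}(\cdot\mid z)=1$.
\item For $n>h+1$, $f_{(n)}(\cdot\mid z)$ equals $\kappa$ on high signals. On low signals it is the constant that makes it integrate to one.
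\item $f_{(h)}(\cdot\mid z)$ is zero on high signals.
\item On high signals, $f_{(h+1)}(\cdot\mid z)$ is determined by \eqref{eq.balance}. On low signals it is the constant that makes it integrate to one.
\item On low signals, $f_{(h)}(\cdot\mid z)$ is determined by \eqref{eq.balance}.
\end{enumerate}
The idea is that state $(h+1)$ repairs the correlation when the parents have $h$ high signals. Rule (R3) gives that state enough mass at such parent profiles. Its weight is so small that (R3) barely disturbs profiles with fewer high signals.

If $s\in G$, every list $(s_{B(j)},s_j)$ is admissible, so (R1) gives $\pi(v,s)\ge p(v)\rho_v(s)/Z$. It remains to show that the rules define probability densities. We prove this by induction on $j$, together with the bounds
\begin{equation}\label{eq.inv}
0\le f_{(n)}(x\mid z)\le\kappa\ \text{ for high }x,\qquad|f_{(n)}(x\mid z)-1|\le\zeta\ \text{ for low }x .
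\end{equation}
Assume that this has been done for the buyers before $j$.

\subsubsection*{Step 3: the joint distribution of a few signals}

Let $T$ be a set of at most $D$ buyers before $j$, and let $z\in[K]^T$. For $i\in T$, call a profile $z'$ of $i$'s parents \emph{compatible} if it agrees with $z$ on $B(i)\cap T$ and is low on $B(i)\setminus T$. With minima and maxima taken over compatible profiles, we have, up to negligible additive errors,
\begin{equation}\label{eq.sandwich}
w_\omega\prod_{i\in T}\min_{z'}f_\omega(z_i\mid z')\ \le\ W_\omega(z)\ \le\ w_\omega\prod_{i\in T}\max_{z'}f_\omega(z_i\mid z').
\end{equation}
To see this, let $T'$ consist of the at most $D^2$ parents of members of $T$ who lie outside $T$. Every density defined so far is at most $\kappa$. So in every state and after every history, a high signal has probability at most $\kappa\beta^\ell$. Condition successively in the order of the buyers. The event that $s_T=z$ and all signals in $T'$ are low contributes to $W_\omega(z)$ at most the right side of \eqref{eq.sandwich}, and at least $(1-\kappa\beta^\ell)^{D^2}$ times the left side. The event that $s_T=z$ and some signal in $T'$ is high contributes at most $D^2\kappa^{D+1}\beta^\ell$, which is negligible.

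Now let $z$ be admissible with $h$ high entries. We claim that
\begin{gather}
W_v(z)=p(v)\prod_{i\in T}r_v(z_i)+\text{negligible},\label{eq.A}\\
W_{(n)}(z)=4^n\kappa^{h-n}\big(1+O(\zeta)\big)\qquad(n>h),\label{eq.B}\\
\big(1-O(\zeta)\big)\,b(z)\le W_{(h)}(z)\le4^h\big(1+O(\zeta)\big).\label{eq.C}
\end{gather}

For compatible $z'$, the high entries of $(z',z_i)$ are among those of $z$, so $(z',z_i)$ is admissible. The constant added in (R1) is negligible, and \eqref{eq.A} follows from \eqref{eq.sandwich}. For \eqref{eq.B}, a buyer in $T$ with a high signal has at most $h-1\le n-2$ high parents in a compatible profile. By (R3) he contributes a factor $\kappa$ to \eqref{eq.sandwich}. By \eqref{eq.inv}, each low entry contributes a factor $1+O(\zeta)$. The upper bound in \eqref{eq.C} follows directly from \eqref{eq.inv} and \eqref{eq.sandwich}.

Before proving the lower bound, we rewrite \eqref{eq.balance}. Let $z'$ be an admissible parent profile of $j$ or of an earlier buyer, with $h'$ high entries, and let $x$ be high. By (R1)--(R4), \eqref{eq.A} and \eqref{eq.B}, equation \eqref{eq.balance} reads
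\begin{equation}\label{eq.high}
W_{(h'+1)}(z')\,f_{(h'+1)}(x\mid z')=M(z')+W_{(h')}(z')-M(z',x)\one_{\{(z',x)\text{ admissible}\}}+O(1/\kappa).
\end{equation}
Suppose that $(z',x)$ is admissible and that the lower bound in \eqref{eq.C} holds for $z'$. Use \eqref{eq.b}, \eqref{eq.M}, the identity $F(t(z'))+b(z')=1+\eta$, and $1/\kappa\le\zeta\eta$. The right side of \eqref{eq.high} is then at least $(1-O(\zeta))\,b(z',x)$. By \eqref{eq.B},
\begin{equation}\label{eq.low}
f_{(h'+1)}(x\mid z')\ge\big(1-O(\zeta)\big)\,4^{-(h'+1)}\kappa\,b(z',x).
\end{equation}

We now prove the lower bound in \eqref{eq.C} by induction on $h$, for all sets $T$ at once. If $h=0$, then $b(z)=\eta=w_{(0)}$, and the bound follows from \eqref{eq.inv} and \eqref{eq.sandwich}.

Let $h\ge1$, and let $i$ be the last buyer in $T$ with a high signal. Each of the other $h-1$ buyers with a high signal has at most $h-2$ high parents in a compatible profile, so he contributes a factor $\kappa$ in state $(h)$. There are two cases.
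\begin{itemize}
\item If $i$ also has at most $h-2$ high parents in $T$, then $W_{(h)}(z)=4^h(1+O(\zeta))\ge2\ge b(z)$.
\item Otherwise, every compatible profile $z'$ of $i$'s parents contains all the other $h-1$ high entries of $z$ and no further ones. So $b(z',z_i)=b(z)$, and \eqref{eq.low} applies with $h'=h-1$. By \eqref{eq.sandwich},
\[
W_{(h)}(z)\ge\big(1-O(\zeta)\big)\cdot4^h\kappa^{-h}\cdot\kappa^{h-1}\cdot4^{-h}\kappa\,b(z)=\big(1-O(\zeta)\big)\,b(z).
\]
\end{itemize}
This proves \eqref{eq.C}. The induction on $h$ has at most $D$ steps, so the implied constants do not depend on $j$ or $I$.

\subsubsection*{Step 4: closing the induction}

Let $z$ be an admissible profile of $j$'s parents with $h$ high entries. By \eqref{eq.B} and \eqref{eq.C}, $W_{(h+1)}(z)$ and $W_{(h)}(z)$ are positive. So (R5) and (R6) have unique solutions.

Let $x$ be high. If $(z,x)$ is admissible, $f_{(h+1)}(x\mid z)$ is positive by \eqref{eq.low}. If not, it is positive by \eqref{eq.high}, since $M(z)$ is bounded away from zero. In both cases the right side of \eqref{eq.high} is at most $1+4^h+o(1)$, by \eqref{eq.M} and \eqref{eq.C}. Therefore
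\[
f_{(h+1)}(x\mid z)\le\frac{1+4^h+o(1)}{4^{h+1}}\,\kappa\le\kappa .
\]
It follows that the normalizing constants in (R3) and (R5) differ from one by negligible amounts.

Let $x$ be low. Then $t(z,x)=t(z)$, so \eqref{eq.balance}, \eqref{eq.A} and \eqref{eq.M} give
\[
W_{(h)}(z)\big(f_{(h)}(x\mid z)-1\big)=M(z)-M(z,x)+\text{negligible}=O\big(K^{-1/4}b(z)\big).
\]
By \eqref{eq.C}, $|f_{(h)}(x\mid z)-1|=O(K^{-1/4})$, which is less than $\zeta=K^{-1/5}$ for large $K$.

Finally, integrate \eqref{eq.balance} against $\gamma$. The densities of all the other states integrate to one, so $f_{(h)}(\cdot\mid z)$ does too. Thus the rules define probability densities for buyer $j$ that satisfy \eqref{eq.balance} and \eqref{eq.inv}. \qed

\end{document}
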